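# How Much Should Speculators Diversify? Selection of Strategy Correlations in the Slow-Learning Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Minority Game of Challet, Marsili and Zhang, a speculator's two strategies agree on a prescribed fraction $c$ of the histories. We let selection on real gains choose $c$. We work in the thermodynamic limit, with binary strategies, random histories and slow Logit learning ($N\Gamma\to0$). For every number $\alpha$ of histories and $\rho$ of producers per speculator, we prove that exactly one finite mixture of values of $c$ resists invasion. It consists of a single value $c^*$, which we give explicitly. The selected market is always in the information-rich phase, so the phase transition disappears. Without producers $c^*>0.59$: the selected strategies are more alike than two random ones. As long as $c^*>0$, the loss of a producer does not depend on how many producers there are. We also treat any finite list of repertoires, with any number of strategies. As $\alpha\to0$, the equilibrium volatility per speculator vanishes like $\alpha^2$, and speculators profit if $\rho>1/2$ and lose if $\rho<1/2$, whatever the list.

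## I. Introduction

The Minority Game (MG) [2] is a market in which adaptive traders compete for a small amount of predictability. Challet, Marsili and Zhang [1] populated it with producers, who create that predictability, and speculators, who consume it. The first item on their list of findings concerns diversification. They introduced the probability $c$ that a speculator's two strategies recommend the same action, and they located the phase transition as a function of $c$.

In that analysis $c$ is set by the modeler. Yet it is a trait of the trader, and it affects her income. With two nearly identical strategies she can learn little. With two very different ones she hesitates, and pays for it through her own market impact. Which $c$ survives if profitable habits are imitated? And what kind of market do the survivors produce?

Prescribed correlations, and mixtures of them, have been studied by simulation and by generating functionals [4,5]. Simulations have related an agent's success to the distance between her strategies [6]. Evolutionary versions of the MG replace strategies or memory lengths [2,7], or let capitals evolve [8]. When speculators may abstain, their activity settles near the level that just makes the market efficient [1,9]. That competition cannot remove all the information which pays for it is the idea of Grossman and Stiglitz [10]. To our knowledge, the equilibrium value of $c$ has not been determined before.

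We determine it here. The starting point is a set of stationary-state equations of the kind obtained non-rigorously in [1,3,5,13]. We claim no novelty for those equations. Since everything else rests on them, we prove them in the form we need, together with the gain of each type. The longer proofs are in the appendices.

## II. Main results

All statements assume random histories, slow Logit learning and the thermodynamic limit, as specified in Sec. III. Items 2–5 concern agents with two strategies.

1. A market in the symmetric (crowded) phase is always invaded by agents who give up adapting.

2. There is exactly one equilibrium. Everybody has the same $c^*(\alpha,\rho)$, given by Eqs. (9) and (10). This type earns more than the average in every other information-rich population.

3. Without producers, $c^*>0.59$ for all $\alpha$. Moreover $c^*\to1$ both as $\alpha\to0$ and as $\alpha\to\infty$.

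4. While $c^*>0$, the diversification $1-c^*$ is proportional to $1+\rho$. This response cancels exactly the effect of additional producers on the loss of each producer.

5. While $c^*>0$, speculators diversify too little for the good of the market: a small common decrease of $c$ lowers the volatility.

6. For any finite list of repertoires, as $\alpha\to0$, the equilibrium volatility per speculator is asymptotic to $\kappa(1+\rho)\alpha^2$. The gain of a speculator is $\kappa(2\rho-1)\alpha^2+o(\alpha^2)$. Only the constant $\kappa$ depends on the list, so one producer feeds two speculators.

## III. Formalism and review

There are $N$ speculators, $\lfloor\rho N\rfloor$ producers and $P$ histories, with $P/N\to\alpha\in(0,\infty)$. The histories $\mu(t)$ are independent and uniform. Agent $i$ has strategies $a^\mu_{s,i}=\pm1$, $s=1,\dots,S$, and plays $a_i(t)=a^{\mu(t)}_{s_i(t),i}$. She gains $-a_i(t)A(t)$, where $A(t)=\sum_i a_i(t)$. Scores start from arbitrary values and evolve by

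$$U_{s,i}(t+1)=U_{s,i}(t)-a^{\mu(t)}_{s,i}A(t).$$

Given the past, agents choose $s_i(t)$ independently of each other and of $\mu(t)$, with the Logit probabilities $p_{s,i}\propto e^{\Gamma U_{s,i}}$ [1,11]. Throughout, **learning is slow**:

$$\Gamma=\Gamma_N>0,\qquad N\Gamma_N\to0. \tag{1}$$

In the normalization of Marsili and Challet [11], this says that the learning rate tends to zero, however slowly. The deterministic rule $\Gamma=\infty$ is not covered.

A *type* $\theta$ is a probability law on $\{\pm1\}^S$ that is invariant under a global change of sign. An agent of type $\theta$ draws $(a^\mu_{1,i},\dots,a^\mu_{S,i})$ from this law, independently for each $\mu$ and of all other agents.

The *type $c$* of [1] has $S=2$ and $\Pr(a_1=a_2)=c$. Thus $c=1/2$ is the standard MG and $c=0$ gives opposite strategies. A producer has identical strategies, so type $c=1$ behaves like a producer.

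A *population* $\nu$ divides the speculators into finitely many classes, each with a type and a positive limiting share. A subscript $\nu$ denotes an average over the speculators.

### A. Notations on averages

An overline denotes an average over $\mu$, and $\langle\cdot\rangle$ an average over time. As in [1], the volatility is $\sigma^2=\langle A^2\rangle$ and the available information is $H=\overline{\langle A^\mu\rangle^2}$, where $\langle A^\mu\rangle$ is conditioned on the history $\mu$. The gains of all agents add up to $-\sigma^2$.

Time goes to infinity before $N$. We say that a long-run quantity *tends to* $\ell$ if the following holds for every $\delta>0$: with probability tending to one over the strategies, almost surely all limit points of its finite-time versions lie within $\delta$ of $\ell$. Inequalities are understood in the same way.

### B. Quantities of interest

Represent a type by unit vectors $u_1,\dots,u_S$ with $u_s\cdot u_{s'}=E\,a_sa_{s'}$, and let $K_\theta$ be their convex hull. Let $z$ be a standard Gaussian vector. For $k>0$, let $x$ be the point of $K_\theta$ nearest to $z/\sqrt k$, and put

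$$n_\theta=\sqrt k\,E\,z\cdot x,\qquad v_\theta=1-E|x|^2,\qquad b_\theta=kv_\theta. \tag{2}$$

By Gaussian integration by parts, $n_\theta$ is the mean dimension of the face of $K_\theta$ whose relative interior contains $x$ [14]. It measures how many alternatives the agent hesitates between, while $v_\theta$ is the variance of her orders. Since $|x|=1$ at a vertex, $0\le v_\theta\le n_\theta$.

The state of the market is described by

$$(1+\rho)k=\alpha+b_\nu,\qquad r=1-\frac{n_\nu}{\alpha}. \tag{3}$$

We call $\nu$ *asymmetric*, or information-rich, if (3) has a solution with $k>0$ and $r>0$. That solution is then unique (Appendix B). Otherwise we call $\nu$ *symmetric*. In the notation of [1], $r=1/(1+\chi)$.

## IV. Gain

**Theorem 1.** *Assume (1).*

*(i) If $\nu$ is asymmetric, the mean gain of the producers tends to $-r$. That of a class of type $\theta$ tends to*

$$g_\theta=-r+\frac{r\,n_\theta-(1-r)\,b_\theta}{k}. \tag{4}$$

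*Moreover $H/N\to r^2\alpha/k$ and $\sigma^2/N\to(r^2\alpha+b_\nu)/k$.*

*(ii) If $\nu$ is symmetric, then $H/N\to0$. The mean gain of the producers, and of any class whose agents have identical strategies, tends to $0$.*

*(iii) The limit of $H/N$ is continuous in the shares, also when a share tends to zero. So are $k$ and $r$ near an asymmetric population. There is $\eta=\eta(\alpha,S)>0$ such that $\sigma^2\ge\eta N$ in every population.*

The proof occupies Appendices A–C. When all speculators have the same $c$, these are the formulas of [1]. The form (4) exhibits the trade-off: relative to a producer, a speculator is paid for $n_\theta$ and charged for $b_\theta$.

Now fix a menu of allowed types that contains $c=1$. Following Maynard Smith and Price [12], replace a small share $\varepsilon$ of the speculators by mutants of type $\theta$. Mutants draw their own strategies; only the type is inherited.

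We say that $\theta$ *invades* $\nu$ if there is $\delta>0$ such that, for all small $\varepsilon$, the mutants' mean gain exceeds that of the other speculators by at least $\delta$. An *equilibrium* is a population that no type on the menu invades.

By Theorem 1, an asymmetric $\nu$ is an equilibrium exactly when $g_\theta\le g_\nu$ for all $\theta$ on the menu, where (4) is evaluated with the $k$ and $r$ of $\nu$. Equivalently, all its types maximize $rn_\theta-(1-r)b_\theta$.

**Proposition 2.** *Every symmetric population is invaded by the type $c=1$.*

*Proof.* If the perturbed population is symmetric, mutants and producers gain zero. The remaining speculators then lose at least $\eta$ each on average.

Suppose instead that the perturbed population $\nu'$ is asymmetric. Averaging (4) and using $n_{\nu'}=\alpha(1-r)$ gives

$$-r-g_{\nu'}=(1-r)\left(v_{\nu'}-r\alpha/k\right). \tag{5}$$

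As $\varepsilon\to0$, we have $r^2\alpha/k\to0$ by (iii). Since $\alpha/k\le1+\rho$, also $r\alpha/k\to0$. The bound on $\sigma^2$ then gives $v_{\nu'}\ge\eta/2$ for small $\varepsilon$. Hence $1-r=n_{\nu'}/\alpha\ge\eta/(2\alpha)$, and (5) is at least $\eta^2/(8\alpha)$ for small $\varepsilon$. The mutants gain $-r$, so they invade. ∎

## V. Speculators who choose their diversification

Let the menu consist of all $c\in[0,1]$. Here $K_c=\{\sqrt c\}\times[-\sqrt{1-c},\sqrt{1-c}]$, and the quantities (2) depend only on

$$\zeta=\sqrt{k(1-c)}. \tag{6}$$

Write $\varphi(\zeta)=e^{-\zeta^2/2}/\sqrt{2\pi}$. Then

$$n(\zeta)=\operatorname{erf}(\zeta/\sqrt2),\qquad b(\zeta)=E(\zeta^2-z^2)_+=(\zeta^2-1)n+2\zeta\varphi. \tag{7}$$

We have $n'=2\varphi$ and $b'=2\zeta n$. Therefore $n=f(b)$ for an increasing function $f$ whose slope

$$f'(b(\zeta))=\frac{\varphi}{\zeta n} \tag{8}$$

is strictly decreasing. Diversification has diminishing returns.

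Let $\zeta_0=\zeta_0(\alpha)$ be the solution of

$$\alpha=n(\zeta)+\frac{\zeta\,n(\zeta)^2}{\varphi(\zeta)}. \tag{9}$$

It is unique because the right side increases from $0$ to $\infty$. Define

$$1-c^*=\min\left\{1,\frac{1+\rho}{F(\zeta_0)}\right\},\qquad F(\zeta)=n+\frac{2\varphi}{\zeta}+\frac{n^2}{\zeta\varphi}. \tag{10}$$

By (7) and (9), $F(\zeta_0)=(\alpha+b(\zeta_0))/\zeta_0^2$.

**Theorem 3.** *Assume (1), and let $\alpha>0$ and $\rho\ge0$.*

*(i) The population in which everybody has type $c^*$ is asymmetric. In it, $g_c<g_{c^*}$ for every $c\ne c^*$.*

*(ii) In every other asymmetric population $\nu$, we have $g_{c^*}>g_\nu$.*

*Consequently the population of type $c^*$ is the only equilibrium.*

*Proof.* Define an increasing map $T$ by

$$T(\zeta)^2=\frac{1-c^*}{1+\rho}\,\bigl(\alpha+b(\zeta)\bigr).$$

Since $db/d(\zeta^2)=n<1$, the difference $\zeta^2-T(\zeta)^2$ is strictly increasing. It is negative at $0$. By (10) it is nonnegative at $\zeta_0$, and it vanishes there if $c^*>0$. So $T$ has a unique fixed point $\zeta_*\le\zeta_0$, with $\zeta_*=\zeta_0$ if $c^*>0$. For every $\zeta\neq\zeta_*$, the value $T(\zeta)$ lies strictly between $\zeta$ and $\zeta_*$.

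Write $n_*,b_*$ for the values at $\zeta_*$, and $s_*=f'(b_*)$. Equations (8) and (9) give

$$(\alpha-n_*)\,s_*\ge n_*,\qquad\text{with equality if }c^*>0. \tag{11}$$

(i) The number $k=\zeta_*^2/(1-c^*)$ solves (3) for this population, and $r=1-n_*/\alpha>0$. The function $rf(b)-(1-r)b$ is strictly concave. By (11), its derivative at $b_*$ vanishes if $c^*>0$. If $c^*=0$, the derivative is nonnegative and $b_*$ is the largest value on the menu. In both cases $c^*$ is the unique maximizer.

(ii) Define $\hat\zeta$ by $b(\hat\zeta)=b_\nu$. By (3) and (6), a speculator of type $c^*$ placed in $\nu$ has parameter $T(\hat\zeta)$. Call her values $n_1$ and $b_1$. Then $b_1$ lies strictly between $b_*$ and $b_\nu$, unless all three coincide. By (4),

$$\Delta:=\alpha k\,(g_{c^*}-g_\nu)=(\alpha-n_\nu)(n_1-n_\nu)-n_\nu(b_1-b_\nu).$$

Jensen's inequality gives $n_\nu\le f(b_\nu)$, strictly unless $\nu$ has a single type. There are three cases.

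*Case $b_\nu=b_*$.* Then $k$ is the same as in (i), so $\nu$ contains more than one type. Hence $\Delta=(\alpha-n_\nu)(n_*-n_\nu)>0$.

*Case $b_\nu<b_*$.* Then $n_\nu<n_*$, and by concavity

$$n_1-n_\nu\ge f(b_1)-f(b_\nu)\ge s_*(b_1-b_\nu)>0.$$

By (11), $(\alpha-n_\nu)s_*>n_*>n_\nu$. Hence $\Delta>0$.

*Case $b_\nu>b_*$.* Then $b_*<b_1<b_\nu$. This forces $c^*>0$, because type $0$ has the largest $b$ of all types. So (11) is an equality. If $n_\nu\le n_1$, then $\Delta\ge n_\nu(b_\nu-b_1)>0$. If $n_\nu>n_1$, then $n_\nu>n_*$ and

$$n_\nu-n_1\le f(b_\nu)-f(b_1)\le s_*(b_\nu-b_1),\qquad(\alpha-n_\nu)s_*<n_*<n_\nu.$$

Again $\Delta>0$.

The last assertion follows from (i), (ii) and Proposition 2. ∎

Part (ii) also says where selection leads. Take a finite menu containing $c^*$, and let the shares follow the replicator equation $\dot\nu_c=\nu_c(g_c-g_\nu)$ [12]. A positive share of $c^*$ increases as long as the market is asymmetric.

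By continuity and compactness, this share tends to one if it starts close enough to one. For $\alpha\ge1$ it tends to one from any positive initial value. Indeed, every population containing $c^*$ is then asymmetric. Equation (3) is solvable because $(1+\rho)k-b_\nu\ge(\rho+c_\nu)k$ with $\rho+c_\nu>0$, and $n_\nu<1\le\alpha$.

## VI. Speculators and producers

**Corollary 4.** *The equilibrium of Theorem 3 has the following properties.*

*(a) For all $\alpha$, $1-c^*<0.41\,(1+\rho)$.*

*(b) If $c^*>0$, each producer loses*

$$r=\frac{\zeta_0\,n(\zeta_0)}{\varphi(\zeta_0)+\zeta_0\,n(\zeta_0)},$$

*which does not depend on $\rho$.*

*(c) If $c^*>0$, a small common decrease of $c$ lowers the limit of $\sigma^2/N$.*

*(d) At fixed $\rho$, $1-c^*\sim\frac\pi2(1+\rho)\alpha$ as $\alpha\to0$, and $1-c^*\sim2(1+\rho)(\ln\alpha)/\alpha$ as $\alpha\to\infty$.*

*Proof.* (a) Since $n\ge2\zeta\varphi$, we have $F\ge3n+2\varphi/\zeta$. The right side has derivative $2\varphi(2-\zeta^{-2})$. Its minimum is therefore $3\operatorname{erf}(1/2)+2e^{-1/4}/\sqrt\pi>2.44$.

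(b) Insert (9) into $r=1-n(\zeta_0)/\alpha$.

(c) For a single type, Theorem 1 gives

$$\frac{\sigma^2}{N}\to(1+\rho)\left[1-\frac{\alpha(1-r^2)}{\alpha+b}\right],\qquad r=1-\frac{f(b)}{\alpha}.$$

By (3) and (6), $b$ increases with $1-c$. At the equilibrium $rf'(b)=1-r$, so

$$\frac{d}{db}\ln\frac{1-r^2}{\alpha+b}=\frac{2}{\alpha(1+r)}-\frac1{\alpha+b}>0.$$

(d) As $\alpha\to0$, we have $\zeta_0\sim\alpha\sqrt{\pi/2}$ and $F\sim\alpha/\zeta_0^2$. As $\alpha\to\infty$, we have $\zeta_0^2\sim2\ln\alpha$ and again $F\sim\alpha/\zeta_0^2$. ∎

The table evaluates the formulas without producers. Numerically, the smallest value of $c^*$ is $0.613$, near $\alpha=0.79$.

| $\zeta_0$ | $\alpha$ | $c^*$ | $r$ | $\sigma^2/N$ |
|---|---|---|---|---|
| 0.25 | 0.223 | 0.729 | 0.113 | 0.048 |
| 0.5 | 0.591 | 0.619 | 0.352 | 0.211 |
| 1 | 2.61 | 0.677 | 0.738 | 0.616 |
| 2 | 34.7 | 0.894 | 0.972 | 0.950 |

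Some diversification always pays, since $c^*<1$. But when $\rho=0$, two independent strategies are too diversified at every $\alpha$. The first row lies below the critical point $\alpha_c\approx0.337$ of the standard MG, and it is still information-rich.

Part (b) changes the picture of symbiosis in [1]. At fixed $c$, in the asymmetric phase, producers hurt each other: each loses more when they are more numerous. When $c$ responds, new producers induce just enough extra diversification to cancel this effect. The compensation lasts until $c^*$ reaches zero, which by (a) requires $\rho>1.44$.

## VII. Agents with $S$ strategies

Take any finite list of types $\theta$ whose polytopes $K_\theta$ are not single points. We call them *repertoires*. They may have different numbers of distinct strategies, with arbitrary correlations.

A speculator chooses a repertoire and a number $c\in[0,1]$. For each history, with probability $c$ all her strategies take the same random sign. Otherwise they are drawn from $\theta$. Section V is the case of one repertoire made of two opposite strategies.

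For an edge $e$ of $K_\theta$, let $\ell_e$ be its length. Let $\gamma_e$ be its external angle, that is, the probability that a standard Gaussian vector orthogonal to $e$ lies in the normal cone of $e$. Put

$$\kappa_\theta=\frac\pi3\,\frac{\sum_e\gamma_e\ell_e^3}{\left(\sum_e\gamma_e\ell_e\right)^3},\qquad\kappa=\min_\theta\kappa_\theta. \tag{12}$$

**Theorem 5.** *Assume (1). There is $\alpha_0>0$, depending only on the list, with the following properties.*

*(i) If $(1+\rho)\alpha\le\alpha_0$, an equilibrium exists. All equilibria are asymmetric and have the same $r$, which does not depend on $\rho$.*

*(ii) As $\alpha\to0$ at fixed $\rho$, the equilibrium values satisfy*

$$r\sim3\kappa\alpha^2,\qquad\lim_{N\to\infty}\frac{\sigma^2}{N}\sim\kappa(1+\rho)\alpha^2,\qquad g_\nu=\kappa(2\rho-1)\alpha^2+o(\alpha^2). \tag{13}$$

*For small enough $\alpha$, only repertoires with $\kappa_\theta=\kappa$ are used.*

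The proof is in Appendix D. The reason for the number $1/2$ is short. For weak diversification, $n$ grows like $\zeta$ and $b$ like $\zeta^3$. At the optimum, hesitation therefore costs one third of what adaptation earns. Adaptation earns $(1+\rho)r$ per speculator, and her fixed bias costs $r$. Her net gain is $\frac23(1+\rho)r-r$ to leading order.

With any fixed $c<1$ and fixed $\rho$, the two-strategy market is symmetric for small $\alpha$ [1], and speculators lose. Once they choose $c$, any $\rho>1/2$ sustains them for all small $\alpha$.

For two strategies, $\kappa=\pi/3$. For $S$ independent strategies, $\kappa=1/(3w_S^2)$, where $w_S$ is the expected maximum of $S$ independent standard Gaussians. For $S=4$ this is about $0.315$.

Four strategies can also be built from two independent switches, each acting on a random half of the histories. The polytope is then a square, and $\kappa=\pi/12\approx0.262$. In a crowded market this modular repertoire displaces four independent strategies.

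## VIII. Conclusions

With slow learning, letting speculators choose how different their strategies are removes the symmetric phase of the MG. For two strategies the outcome is unique and explicit at every $\alpha$ and $\rho$. For any finite list of repertoires, a very crowded market stays just short of efficiency. Its volatility per speculator is of order $\alpha^2$, and speculators break even at one producer for every two of them.

We have not treated the deterministic rule $\Gamma=\infty$ or real histories. For $\Gamma=\infty$, the factorization $\langle s_is_j\rangle=\langle s_i\rangle\langle s_j\rangle$ assumed in [1] leads to the same gains in the asymmetric phase, but we do not prove it. We also do not know which repertoire of $S$ strategies minimizes $\kappa_\theta$.

## Appendix A: Slow learning

Treat the producers as a class $l=0$ of weight $\nu_0=\rho$, omitted if $\rho=0$. The other classes have weights $\nu_l$. Constants $C$ do not depend on $N$.

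For each type, take the $u_s$ to span their ambient space. The vector $(a^\mu_{s,i})_s$ lies in the range of its covariance matrix. Hence $a^\mu_{s,i}=u_s\cdot G_i^\mu$, where the $G^\mu_i$ are independent bounded vectors with mean zero and identity covariance.

Let $G$ be the matrix with rows $G^\mu=(G_i^\mu)_i$. Its rows are independent, isotropic and uniformly subgaussian. So $\|G\|\le C\sqrt N$ with probability tending to one [18, Theorem 4.6.1].

Represent mixed strategies by $x_i=\sum_sp_{s,i}u_s\in K_{\theta(i)}$. Define

$$M_l^\mu=\sum_{i\in l}x_i\cdot G_i^\mu,\qquad M^\mu=\sum_lM_l^\mu,\qquad H(x)=\overline{M^2},$$

$$y_l(x)=\frac{\overline{M_lM}}{N},\qquad q_l(x)=\frac1N\sum_{i\in l}|x_i|^2.$$

Given the past, the expected gain of agent $i$ is

$$-\overline{(x_i\cdot G_i)M}-1+\overline{(x_i\cdot G_i)^2}.$$

Also $E\|\overline{G_iG_i^T}-I\|=O(P^{-1/2})$. So the expected total gain of class $l$, divided by $N$, is

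$$-y_l(x)-\nu_l+q_l(x)+o(1), \tag{A1}$$

uniformly in $x$, with an error that tends to zero in probability. At fixed $N$ all gains are bounded. By the strong law for martingales, realized and conditionally expected gains have almost surely the same long-run averages.

Let $p^*$ minimize $H$, with value $H^*$ and mean outcome $M_*$. We use the usual potential for exponential weights [15]:

$$L=\sum_i\Bigl[\Gamma^{-1}\ln\sum_se^{\Gamma U_{s,i}}-\sum_sp^*_{s,i}U_{s,i}\Bigr]\ge0,$$

where the sum runs over speculators. Score increments lie in $[-|A|,|A|]$. By Hoeffding's lemma, one step changes $L$ by at most

$$-(M^\mu-M_*^\mu)A+N\Gamma A^2/2.$$

Given the past and $\mu$, the outcome $A$ has mean $M^\mu$ and variance at most $N$. Moreover $(M-M_*)M\ge(M^2-M_*^2)/2$. Thus the expected change of $L$ is at most

$$-\tfrac12\bigl(H(x)-H^*\bigr)+\tfrac12N\Gamma\bigl(H(x)+N\bigr).$$

Since $L\ge0$ has bounded increments, almost surely

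$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}H(x(t))\le\frac{H^*+N^2\Gamma}{1-N\Gamma}. \tag{A2}$$

By convexity, the information $H$ of Sec. III lies between $H^*$ and this bound.

Finally we prove $\sigma^2\ge\eta N$. For a fixed profile of pure strategies, the $A^\mu$ are independent sums of at least $N$ fair signs. Their atoms are at most $N^{-1/2}$. For fixed $\eta>0$ and large $N$,

$$Ee^{-(A^\mu)^2/(\eta N)}\le N^{-1/2}\bigl(1+\sqrt{\pi\eta N}\bigr)\le2\sqrt\eta.$$

Hence $\Pr(\overline{A^2}\le\eta N)\le(2e\sqrt\eta)^P$. Choose $\eta$ with $S(2e\sqrt\eta)^\alpha<1$. A union bound shows that, with probability tending to one, all $S^N$ profiles have $\overline{A^2}>\eta N$. The conditional mean of $A(t)^2$ is an average over profiles, which proves the claim.

## Appendix B: The variational problem

For each class, take a probability space carrying a standard Gaussian vector $z_l$ and an independent uniform variable. Consider families $x=(x_l)$ of random vectors $x_l\in K_l$. Put

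$$\|x\|^2=\sum_l\nu_lE|x_l|^2,\qquad(z,x)=\sum_l\nu_lE\,z_l\cdot x_l,\qquad\mathcal D(x)=\|x\|-\frac{(z,x)}{\sqrt\alpha}.$$

The functional $\mathcal D$ is convex and weakly lower semicontinuous on a weakly compact convex set. Let $D$ be its minimum.

A point $x\ne0$ is a minimizer exactly when each $x_l$ is the projection of $z_l/\sqrt k$ onto $K_l$, with $k=\alpha/\|x\|^2$. This is the first equation in (3). At such a point $\mathcal D(x)=r\|x\|$. Therefore $\nu$ is asymmetric exactly when $D>0$, and then $D^2=r^2\alpha/k$.

Suppose $D>0$. Two minimizers give equality in the triangle inequality, so they are positive multiples of each other. Since $\mathcal D$ is homogeneous, they coincide. Thus the minimizer $x^*$, and with it $k$ and $r$, is unique.

Every minimizing sequence converges weakly to $x^*$. The linear term of $\mathcal D$ then converges, hence so do the norms. The convergence is therefore strong.

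A small change of the shares changes $\mathcal D$ uniformly little, so $D$ is continuous. Near an asymmetric population, $D\le\|x^*\|\le\sqrt{1+\rho}$ keeps $k$ in a compact subset of $(0,\infty)$. Every limit point of $k$ solves (3), so it is the unique solution. Hence $k$ and $r$ are continuous.

Fix a class $l$. Let $x^\lambda$ be $x$ with the components of that class multiplied by $1+\lambda$, where $|\lambda|<1$. Define

$$\Phi(\lambda,\lambda')=\inf_x\left\{\mathcal D(x^\lambda)_+^2+\lambda'\nu_lE|x_l|^2\right\}.$$

Let $D>0$. As $\lambda,\lambda'\to0$, near-minimizers of this problem form a minimizing sequence for $\mathcal D$, so they converge strongly to $x^*$. Expanding at them to first order and using $\mathcal D\ge D$ gives

$$\Phi(\lambda,\lambda')\ge D^2+2\lambda y_l^*+\lambda'q_l^*-o(|\lambda|+|\lambda'|), \tag{B1}$$

where

$$y_l^*=D\,\partial_\lambda\mathcal D\bigl((x^*)^\lambda\bigr)\big|_{\lambda=0}=r\nu_l\left(1-v_l-\frac{n_l}{k}\right),\qquad q_l^*=\nu_l(1-v_l). \tag{B2}$$

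## Appendix C: The ground state

For a configuration $x=(x_i)$ of the finite game, write $X=x^\lambda$ and

$$\mathcal E(x)=\frac{|GX|^2}{PN}+\lambda'q_l(x).$$

**Lemma 6.** *For fixed $\lambda,\lambda'$, we have $\min\mathcal E\ge\Phi(\lambda,\lambda')-o(1)$ in probability. Moreover $H^*/N\to D_+^2$ in probability.*

*Proof for Gaussian $G$.* We use Gordon's comparison in the form of Thrampoulidis, Oymak and Hassibi [16]. Let $G,g,z$ have independent standard Gaussian entries. Let $X$ and $Y$ range over compact sets, and let $\psi$ be continuous. Put

$$V=\min_X\max_Y\{Y\cdot GX+\psi(X,Y)\},$$

$$W=\min_X\max_Y\{|X|\,g\cdot Y-|Y|\,z\cdot X+\psi(X,Y)\}.$$

Then $\Pr(V<t)\le2\Pr(W\le t)$. If the sets are convex and $\psi$ is convex–concave, also $\Pr(V>t)\le2\Pr(W\ge t)$.

Write

$$\frac{|GX|^2}{PN}=\max_Y\left\{\frac{2\,Y\cdot GX}{\sqrt{PN}}-|Y|^2\right\}.$$

With probability tending to one, $Y$ can be restricted to a fixed large ball, both here and in the comparison problem. Since $|g|/\sqrt P\to1$, the comparison problem is

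$$\min_x\left\{\left(\frac{|X|}{\sqrt N}-\frac{z\cdot X}{\sqrt\alpha\,N}\right)_+^2+\lambda'q_l(x)\right\}+o(1). \tag{C1}$$

Within each class, the empirical law of the $z_i$ converges to the Gaussian law in quadratic Wasserstein distance. Glue an optimal coupling to the empirical law of the pairs $(z_i,x_i)$. This turns any configuration into an admissible family of Appendix B. The class averages of $|x_i|^2$ are unchanged, and those of $z_i\cdot x_i$ change by $o(1)$, uniformly in the configuration. So (C1) is at least $\Phi-o(1)$.

For $\lambda=\lambda'=0$, take a minimizer of $\mathcal D$. Replacing it by its conditional expectation, we may assume that it is a function of $z$. Evaluating it at the $z_i$ shows that (C1) is at most $D_+^2+o(1)$. This case is convex, so both comparison inequalities apply.

*Proof for the actual strategies.* We use Lindeberg's replacement method, as in [17]. Replace each $K_l$ by a finite $\delta$-net. On the event $\|G\|\le C\sqrt N$, this changes $\min\mathcal E$ by $O(\delta)$. On the product of the nets define

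$$\mathcal F=-\frac1{\beta N}\ln\sum_xe^{-\beta N\mathcal E(x)}.$$

It differs from the minimum over the nets by at most $C_\delta/\beta$. It therefore suffices to show, for fixed $\delta$ and $\beta$, that $Eh(\mathcal F)$ changes by $o(1)$ when $G$ is made Gaussian. Here $h$ is any bounded function with three bounded derivatives.

Replace the blocks $G_i^\mu$ one at a time. Let $[\cdot]$ denote the Gibbs average associated with $\mathcal F$, and put $B=1+|X\cdot G^\mu|/\sqrt N$. The exponent $\beta N\mathcal E$ has first derivatives in $G_i^\mu$ bounded by $CB/\sqrt N$. Its second derivatives are bounded by $C/N$, and its third derivatives vanish. Consequently

$$|\partial^3h(\mathcal F)|\le CN^{-5/2}[B^3].$$

Let $[\cdot]_\mu$ be the Gibbs average with row $\mu$ deleted. Restoring that row multiplies the weights by a decreasing function of $B$. By Chebyshev's association inequality, $[B^3]\le[B^3]_\mu$.

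The measure $[\cdot]_\mu$ is independent of row $\mu$, and the components of $X$ are bounded. Hence $E\,|G_i^\mu|^3[B^3]\le C$. This holds for every partly replaced matrix, also when the block $G_i^\mu$ inside $[B^3]$ is scaled by a factor in $[0,1]$.

The first two moments of each block match the Gaussian ones. By Taylor's formula, one replacement costs $O(N^{-5/2})$. There are $O(N^2)$ replacements, so the total cost tends to zero. ∎

*Proof of Theorem 1.* By (1), (A2) and Lemma 6, the time average of $H(x(t))/N$ tends to $D_+^2$, and so does $H/N$. Together with Appendices A and B, this proves (iii).

If $D\le0$, use $|y_l|\le C\sqrt{H(x)/N}$, which follows from the bound on $\|G\|$. The time average of $y_l$ then tends to zero. For a class with identical strategies, $q_l\to\nu_l$. So (A1) gives (ii).

Let $D>0$. For every configuration $x$,

$$\mathcal E(x)=\frac{H(x)}N+2\lambda y_l(x)+\lambda'q_l(x)+\lambda^2\frac{\overline{M_l^2}}N,\qquad\overline{M_l^2}\le CN.$$

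Average over time, and apply Lemma 6 and (B1). This gives

$$2\lambda\bigl(\langle y_l\rangle-y_l^*\bigr)+\lambda'\bigl(\langle q_l\rangle-q_l^*\bigr)\ge-o(|\lambda|+|\lambda'|)-o(1),$$

where the last error tends to zero as $N\to\infty$ at fixed $\lambda,\lambda'$. Take each parameter in turn small and of either sign, with the other equal to zero. We get $\langle y_l\rangle\to y_l^*$ and $\langle q_l\rangle\to q_l^*$.

By (A1) and (B2), the gain per agent in class $l$ tends to

$$-r\left(1-v_l-\frac{n_l}{k}\right)-v_l,$$

which is (4). For producers $n_l=v_l=0$. Summing over classes gives $\sigma^2$. ∎

## Appendix D: The crowded limit

We prove Theorem 5. Constants here depend only on the list of repertoires.

The polytope of the type $(\theta,c)$ is $\{\sqrt c\}\times\sqrt{1-c}\,K_\theta$. Put $\zeta=\sqrt{k(1-c)}\in[0,\sqrt k]$, and let $x$ be the projection of $z/\zeta$ onto $K_\theta$. Then

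$$n_\theta(\zeta)=\zeta\,E\,z\cdot x,\qquad b_\theta(\zeta)=\zeta^2E(1-|x|^2).$$

Both vanish at $\zeta=0$ and are continuous.

**Small $\zeta$.** The point $x$ lies in the relative interior of a face exactly when $z/\zeta$ lies in the sum of that relative interior and the normal cone. For a face of dimension $m$, this has probability $O(\zeta^m)$.

For an edge $e$, the component of $z$ along $e$ must fall in an interval of length $\zeta\ell_e$ near zero. There its density tends to $1/\sqrt{2\pi}$. The independent orthogonal component must fall in the normal cone shifted by $O(\zeta)$, which has probability tending to $\gamma_e$. The integral of $1-|x|^2$ along $e$ is $\ell_e^3/6$. Since $n$ is the mean dimension of the face,

$$n_\theta(\zeta)\sim w_\theta\zeta,\qquad b_\theta(\zeta)\sim\kappa_\theta(w_\theta\zeta)^3,\qquad w_\theta=\frac{\sum_e\gamma_e\ell_e}{\sqrt{2\pi}}. \tag{D1}$$

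Dominated convergence also gives $w_\theta=E\max_sz\cdot u_s$. This yields the value of $\kappa$ quoted for independent strategies, whose edges all have length $\sqrt2$.

For every $\zeta>0$ we have $b_\theta>0$. As $\zeta\to\infty$, $b_\theta/\zeta^2\to1-\operatorname{dist}(0,K_\theta)^2>0$. Therefore

$$n_\theta\le C\zeta,\qquad b_\theta\ge C^{-1}\min(\zeta^2,\zeta^3). \tag{D2}$$

**An a priori bound.** Put $J_r=rn-(1-r)b$. Fix one repertoire $\theta_1$, and let $\zeta_1=3\alpha/w_{\theta_1}$. Consider a finite mixture $\nu$ of points $(\theta,\zeta)$ with $r=1-n_\nu/\alpha>0$. Suppose that its points maximize $J_r$ over a set containing $(\theta_1,\zeta_1)$.

For small $\alpha$, (D1) gives

$$r\alpha\ge rn_\nu\ge J_r(\theta_1,\zeta_1)\ge2r\alpha-C\alpha^3.$$

Hence $r\le C\alpha^2$. By (D2), there is a constant $C_1\ge3/w_{\theta_1}$ such that, for small $\alpha$,

$$J_r(\theta,\zeta)\ge0\quad\Longrightarrow\quad\zeta\le C_1\alpha. \tag{D3}$$

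Since $J_r=0$ at $\zeta=0$, every global maximizer satisfies this bound. Choose $\alpha_0$ so small that these estimates hold for $\alpha\le\alpha_0$, and that $C_1\alpha_0\le1$ and $C_1^2\alpha_0\le1$.

**Uniqueness of $r$.** An equilibrium is asymmetric by Proposition 2. By (3), if $(1+\rho)\alpha\le\alpha_0$ then

$$\sqrt k\ge\sqrt{\alpha/(1+\rho)}\ge C_1\alpha.$$

So (D3) applies, and the points of the equilibrium maximize $J_r$ over all $\theta$ and all $\zeta\ge0$.

This is the first-order condition for maximizing, over mixtures, the concave function

$$\Psi=\alpha\ln n_\nu-n_\nu-b_\nu.$$

Indeed its differential is $(\alpha/n_\nu-1)\,dn-db$, and $\alpha/n_\nu-1=r/(1-r)$. The function $\Psi$ is strictly concave in $n_\nu$ and does not involve $\rho$. Hence $n_\nu$, $b_\nu$ and $r$ depend only on $\alpha$.

**Existence.** Maximize $\Psi$ over mixtures of points with $\zeta\le1$. By compactness and Carathéodory's theorem, a finite mixture attains the maximum, and it has $n_\nu>0$. Its points maximize $(\alpha/n_\nu-1)n-b$ over $\zeta\le1$.

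If $n_\nu\ge\alpha$, the only maximizer would be $\zeta=0$, a contradiction. So $r>0$. By (D3), its points are global maximizers of $J_r$ and have $\zeta\le C_1\alpha$.

Put $k=(\alpha+b_\nu)/(1+\rho)$, and give each point the value $c=1-\zeta^2/k$, which lies in $[0,1]$. The resulting population solves (3) with $r>0$ and is an equilibrium. This proves (i).

**Asymptotics.** Write $r=y\alpha^2$ and $\zeta=\alpha u/w_\theta$. We know that $y$ is bounded, and so is $u$ on the equilibrium. By (D1), uniformly for bounded $u$,

$$J_r=\alpha^3\bigl(yu-\kappa_\theta u^3+o(1)\bigr).$$

Take a sequence $\alpha\to0$ along which $y\to y_0$. The limiting expression is maximal only at $u=\sqrt{y_0/(3\kappa)}$. If $y_0>0$, it is maximal only for repertoires with $\kappa_\theta=\kappa$.

So $u$ converges to this value, uniformly over the points of the equilibrium. The mean of $u$ is asymptotically $n_\nu/\alpha=1-r$, which tends to one. Hence $y_0=3\kappa$, only repertoires with $\kappa_\theta=\kappa$ remain, and

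$$r\sim3\kappa\alpha^2,\qquad n_\nu\sim\alpha,\qquad b_\nu\sim\kappa\alpha^3,\qquad k\sim\frac{\alpha}{1+\rho}.$$

Substituting in Theorem 1 gives (13). ∎
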